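# A short proof of the asymptotic bias and variance formulae for nonparametric group testing with dilution

Claude

*Autonomous unpublished manuscript*

## Summary

When specimens are tested in pools, the chance of a positive result can depend on how many of them are contaminated. For this setting, Delaigle and Hall (2015) constructed a local polynomial estimator of conditional prevalence. It uses deconvolution estimators of specificity and sensitivity, and a consistent root of a likelihood equation for overall prevalence. Their main theorem gives its asymptotic bias and variance. We give a short, self-contained proof, which includes the analysis of all the preliminary estimators. Under their smoothness, bandwidth and sample size conditions, it covers every polynomial degree, unequal bounded group sizes, and both ordinary smooth and supersmooth errors.

We make three nondegeneracy conditions explicit. The coefficients by which the test results are divided stay away from zero. So do the cutoffs, for the widest bandwidths in the ordinary smooth case. For the multiplicative form of the expansion, so does the variance constant. Examples show that neither of the last two conditions can be omitted.

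*Some key words*: Deconvolution; equivalent kernel; inversion formula; local polynomial regression; pooled data; sensitivity; specificity; U-statistic.

## 1. Introduction

Suppose that we wish to estimate the probability $m(x)$ that an individual with covariate value $x$ carries a disease. In a group testing study (Dorfman, 1943), covariates are recorded individually, but there is only one test result for each pool of specimens. Negative specimens dilute positive ones, so the error rate of the test depends on the composition of the pool; see Wein and Zenios (1996).

Delaigle and Meister (2011) estimated $m$ nonparametrically in the absence of dilution, and McMahan et al. (2013) treated dilution parametrically. Delaigle and Hall (2015), referred to below as DH, allowed for dilution nonparametrically. Their Theorems 1 to 3 concern specificity, sensitivity and overall prevalence. These lead to their main result, Theorem 4, according to which estimating those quantities has no first-order effect on the estimator of $m$. Later work treats continuous pooled responses (Wang et al., 2020) and Bayesian dilution curves (Yang and Hong, 2026), but we know of no other proof of that theorem.

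We prove it for the same estimator, using three simplifications.

First, all specificities and sensitivities are handled by one inversion integral. Its random error is bounded using the variance of a product of independent means, which is explicit. This bound needs no decomposition of U-statistics, no covariances between frequencies and no derivatives of characteristic functions.

Secondly, the coefficient by which a test result is divided is, up to a factor, the derivative of the probability that the test is positive. Keeping that coefficient away from zero therefore supplies all the regularity that the likelihood requires.

Thirdly, we centre each estimator at its nonrandom counterpart. The biases of the preliminary estimators then merely replace $m$ by an affine function of $m$. A single calculation treats the data-driven and oracle estimators together, and no inverse matrix has to be expanded.

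The tools themselves are known. Dattner et al. (2011) used the formula of Gil-Pelaez (1951) for deconvolution, and writing a U-statistic as an average over permutations goes back to Hoeffding (1963). Fast rates for estimating convolutions were found by Frees (1994) and, with measurement error, by Chesneau et al. (2015). Our likelihood argument is of the type given by Cramér (1946), centred at a pseudo-true value as in White (1982). For equivalent kernels, see Fan and Gijbels (1996).

The proofs of DH, and their two likelihood conditions (E32)–(E33), are in a supplement that was not available to us. We use neither, and our comparisons refer to their main text. Remark 2 states exactly how our result relates to theirs.

## 2. Model and estimators

### 2·1. *Model and data*

There are $J$ independent groups, of sizes $\nu_1,\ldots,\nu_J$, and $N=\sum_j\nu_j$. The pairs $(X_{ij},\widetilde Y_{ij})$ of covariate and unobserved binary status are independent and identically distributed. We write $f_X$ for the covariate density, $m(x)=\mathrm{pr}(\widetilde Y_{ij}=1\mid X_{ij}=x)$ and $q_0=\mathrm{pr}(\widetilde Y_{ij}=0)$.

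The $j$th test result is $Y_j^*=1(W_j>t_0^{(j)})$, where the cutoff $t_0^{(j)}$ is known and nonrandom. Given the covariates, and given that a group of size $\nu$ has $k$ positive members, its reading $W_j$ has characteristic function
$$
\psi_{\nu k}(t)=\phi_U(t)\,\phi_{B^+}^k(t/\nu)\,\phi_{B^-}^{\nu-k}(t/\nu).
$$
Here $\phi_V$ denotes the characteristic function of $V$. The variables $B^+$ and $B^-$ are the biomarker levels of positive and negative individuals, and $U$ is a measurement error with known distribution. We also observe two independent random samples, of sizes $n_+$ and $n_-$, from $W^+=B^++U$ and $W^-=B^-+U$, the summands being independent.

Let $\theta_{jk}$ be the probability that group $j$ tests positive when it has $k$ positive members, and put $\theta_j=(\theta_{j0},\ldots,\theta_{j\nu_j})$. In the notation of DH, $\theta_{j0}=1-\mathrm{Sp}^{(j)}$ and $\theta_{jk}=\mathrm{Se}^{(j,k)}$ for $k\ge1$. For a vector $\vartheta=(\vartheta_0,\ldots,\vartheta_{\nu_j})$, and with $M$ binomial $(\nu_j-1,1-q)$, define the polynomials
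$$
\mathcal A_j(q,\vartheta)=E(\vartheta_M),\qquad \mathcal B_j(q,\vartheta)=E(\vartheta_{M+1}-\vartheta_M),\qquad
\mathcal P_j(q,\vartheta)=\sum_{k=0}^{\nu_j}\binom{\nu_j}{k}(1-q)^kq^{\nu_j-k}\vartheta_k .
$$
When the arguments are omitted they are $(q_0,\theta_j)$. Thus $\mathcal P_j=E(Y_j^*)$, and $\mathcal A_j$ and $\mathcal B_j$ are the coefficients used by DH. Conditioning on the status of one individual gives
$$
E(Y_j^*\mid X_{ij}=y)=\mathcal A_j+m(y)\mathcal B_j,\qquad
\mathcal P_j(q,\vartheta)=\mathcal A_j(q,\vartheta)+(1-q)\mathcal B_j(q,\vartheta). \tag{1}
$$
Termwise differentiation gives the usual formula for the derivative of a Bernstein polynomial:
$$
\partial\mathcal P_j(q,\vartheta)/\partial q=-\nu_j\mathcal B_j(q,\vartheta). \tag{2}
$$

### 2·2. *Estimators of specificity, sensitivity and $q$*

All the estimators below are those of DH. If $\nu_j=1$, then $\widehat\theta_{j0}$ and $\widehat\theta_{j1}$ are the proportions of the negative and positive training samples that exceed $t_0^{(j)}$.

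If $\nu_j=\nu\ge2$, let $\widehat\phi_{\nu k}(z)$ be the average of $\exp(\mathrm iz\sum W)$ over all selections of $k$ distinct positive and $\nu-k$ distinct negative training observations. With the sinc kernel and a nonrandom bandwidth $h$, which may depend on $j$ and $k$, the estimator is
$$
\widehat\theta_{jk}=1-\frac1{2\pi}\int_{-\infty}^{t_0^{(j)}}\!\int_{-1/h}^{1/h}e^{-\mathrm ity}\,\widehat\psi_{\nu k}(t)\,dt\,dy,\qquad
\widehat\psi_{\nu k}(t)=\frac{\phi_U(t)\,\widehat\phi_{\nu k}(t/\nu)}{\phi_U^\nu(t/\nu)}, \tag{3}
$$
where the outer integral is improper.

The estimated likelihood is
$$
\widehat L(q)=\prod_{j=1}^J\mathcal P_j(q,\widehat\theta_j)^{Y_j^*}\{1-\mathcal P_j(q,\widehat\theta_j)\}^{1-Y_j^*}.
$$
As in Theorem 3 of DH, $\widehat q$ is a root of $\widehat L'(q)=0$ near $q_0$. Theorem 2 below establishes that such a root exists. It applies to every consistent root, and so to the global maximiser whenever that is consistent.

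### 2·3. *Local polynomial estimator of $m$*

Fix a point $x$, a degree $p\ge0$, a kernel $\mathcal K$ and a bandwidth $h_0$. Put $u_{ij}=(X_{ij}-x)/h_0$, $w(u)=(1,u,\ldots,u^p)^{\mathrm T}$ and $e_1=w(0)$. Define the responses
$$
T_j=Y_j^*/\mathcal B_j-\mathcal D,\qquad \mathcal D=N^{-1}\sum_j\nu_j\mathcal A_j/\mathcal B_j ,
$$
and let $\widehat T_j$ be obtained by substituting $\widehat q,\widehat\theta_1,\ldots,\widehat\theta_J$ for the true values. Then
$$
\widehat m(x)=e_1^{\mathrm T}\mathrm S_N^{-1}\frac1{Nh_0}\sum_{j,i}\mathcal K(u_{ij})w(u_{ij})\widehat T_j,\qquad
\mathrm S_N=\frac1{Nh_0}\sum_{j,i}\mathcal K(u_{ij})w(u_{ij})w(u_{ij})^{\mathrm T}. \tag{4}
$$
Since this smoother reproduces constants, (4) is the estimator at (16) in DH. The oracle estimator $\widetilde m(x)$ has $T_j$ in place of $\widehat T_j$.

## 3. Theoretical properties

### 3·1. *Specificity and sensitivity*

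Throughout, $c$ and $C$ are positive constants that do not depend on $N$, $j$ or $k$, and may change from line to line. In the following conditions, bounds involving $t$ hold for all $t\ge0$.

(A1) $\sup_j\nu_j<\infty$ and $n_-\asymp n_+\asymp N$.

(A2) $B^+$, $B^-$ and $U$ have densities and finite variances. For some $\alpha>0$, $|\phi_{B^\pm}^{(\ell)}(t)|\le C(1+t)^{-\alpha-\ell}$ for $\ell=0,1$.

(A3) One of the following holds.

(i) For some $\beta>0$, $|\phi_U(t)|\asymp(1+t)^{-\beta}$, $|\phi_U'(t)|\le C(1+t)^{-\beta-1}$ and
$$
cN^{-1/(2\beta)}\le h\le CN^{-1/(2\beta+2\alpha\nu_j+2)} .
$$
In addition,
$$
\text{either }\ \inf_j|t_0^{(j)}|>0\quad\text{or}\quad h\le CN^{-1/(2\beta+2\alpha\nu_j)}. \tag{5}
$$

(ii) For some $\beta>1$, $\gamma>0$ and $\beta_0\le\beta_1$,
$$
c(1+t)^{\beta_0}\le|\phi_U(t)|\exp(t^\beta/\gamma)\le C(1+t)^{\beta_1},\qquad h<\{(\gamma/2)\ln n_-\}^{-1/\beta}.
$$

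Apart from (5), these conditions follow from those of Theorem 4 in DH, where $\phi_U$ is continuous and has no zeros. Condition (5) holds whenever the study uses a fixed finite set of positive cutoffs.

Put $\bar\theta_{jk}=E(\widehat\theta_{jk})$ and $\rho_N=\max_{j,k}|\bar\theta_{jk}-\theta_{jk}|$. All three theorems of this section are proved in the Appendix.

**Theorem 1.** *Under* (A1) *to* (A3),
$$
E\Big(\max_{j,k}|\widehat\theta_{jk}-\bar\theta_{jk}|^2\Big)=O(N^{-1}).
$$
*In case* (i), $\rho_N=O(N^{-1/2})$. *In case* (ii), $\rho_N=O(N^{\epsilon-1/2})$ *for every* $\epsilon>0$.

*Remark* 1. In case (ii), $\rho_N$ can exceed $N^{-1/2}$ by a logarithmic factor; see Section 4·3. This is why we keep bias and random error separate. The loss has no effect on the conclusion for $\widehat m$.

### 3·2. *The likelihood estimator $\widehat q$*

We need one further condition.

(A4) $0<q_0<1$ and $\inf_j|\mathcal B_j|>0$.

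**Theorem 2.** *Under* (A1) *to* (A4), *there are a fixed interval $I=[q_0-\delta,q_0+\delta]$, with $\delta>0$, and nonrandom numbers $\bar q=q_0+O(\rho_N)$ with the following properties. With probability tending to one, $\widehat L'$ has a zero in $I$. Any choice $\widehat q$ of such a zero satisfies $\widehat q-\bar q=O_P(N^{-1/2})$.*

### 3·3. *The local polynomial estimator*

Let
$$
\mathrm S=\int\mathcal Kww^{\mathrm T},\qquad \mathrm S^*=\int\mathcal K^2ww^{\mathrm T},\qquad \mu=\int u^{p+1}\mathcal K(u)w(u)\,du,\qquad \widetilde\mu=\int u^{p+2}\mathcal K(u)w(u)\,du .
$$
The following conditions are contained in those of DH, whose formulae presuppose that $\mathrm S$ is invertible.

(B1) $\mathcal K$ is real, bounded and symmetric, $\int\mathcal K=1$, $\int\{|u|^{2p+3}|\mathcal K(u)|+u^{4p}\mathcal K^2(u)\}\,du<\infty$, and $\mathrm S$ is invertible.

(B2) $h_0\to0$ and $\sigma_N=(Nh_0)^{-1/2}\to0$.

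(B3) $f_X$ is bounded and has two bounded derivatives, and $f_X(x)>0$.

(B4) $m$ has $p+3$ bounded derivatives.

For odd $p$, put $s=p+1$ and
$$
b(x)=e_1^{\mathrm T}\mathrm S^{-1}\mu\,\frac{m^{(p+1)}(x)}{(p+1)!}.
$$
For even $p$, put $s=p+2$ and
$$
b(x)=\frac{e_1^{\mathrm T}\mathrm S^{-1}\widetilde\mu}{(p+2)!}\Big\{m^{(p+2)}(x)+(p+2)m^{(p+1)}(x)\frac{f_X'(x)}{f_X(x)}\Big\}.
$$
Finally, let $v_N(x)=\mathcal C_B+m(x)\mathcal D_B-m^2(x)$, where
$$
\mathcal C_B=N^{-1}\sum_j\nu_j\mathcal A_j/\mathcal B_j^2-\mathcal D^2,\qquad \mathcal D_B=N^{-1}\sum_j\nu_j/\mathcal B_j-2\mathcal D .
$$
Since $Y_j^*$ is binary, (1) gives
$$
\frac1N\sum_{j,i}E(T_j\mid X_{ij}=y)=m(y),\qquad
\frac1N\sum_{j,i}E\big[\{T_j-m(y)\}^2\mid X_{ij}=y\big]=v_N(y). \tag{6}
$$

**Theorem 3.** *Assume* (A1) *to* (A4) *and* (B1) *to* (B4), *and let $\widehat q$ be as in Theorem* 2. *Then $\widehat m(x)$ is well defined with probability tending to one, and*
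$$
\widehat m(x)-m(x)=Z_N(x)+o_P(\sigma_N),
$$
*where the random variable $Z_N(x)$ satisfies*
$$
E\{Z_N(x)\}=b(x)h_0^s+o(h_0^s),\qquad
\mathrm{var}\{Z_N(x)\}=\frac{e_1^{\mathrm T}\mathrm S^{-1}\mathrm S^*\mathrm S^{-1}e_1}{Nh_0f_X(x)}\,\{v_N(x)+o(1)\}.
$$
*If also $\liminf v_N(x)>0$, then the last factor equals $v_N(x)\{1+o(1)\}$, the standardised $Z_N(x)$ is asymptotically $N(0,1)$, and*
$$
\widehat m(x)-m(x)=Z_N(x)\{1+o_P(1)\}. \tag{7}
$$
*The same conclusions hold for $\widetilde m(x)$.*

The condition on $v_N(x)$ is automatic when $0<m(x)<1$. Indeed, $E(T_j\mid X_{ij},\widetilde Y_{ij})$ equals $\widetilde Y_{ij}$ plus a constant, so (6) implies $v_N(x)\ge m(x)\{1-m(x)\}$. It is also automatic when $U$ has a positive density and the cutoffs are bounded, because the $\theta_{jk}$ then stay away from 0 and 1.

Taking $h_0\asymp N^{-1/(2s+1)}$ in Theorem 3 gives the rate $O_P(N^{-s/(2s+1)})$.

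*Remark* 2. Formula (7) and the two moment expansions are the conclusion of Theorem 4 in DH. We do not require $b(x)\ne0$, or any balance between bias and variance. Our conditions differ from those printed there in three respects, apart from being weaker in smoothness.

(a) We use $\inf_j|\mathcal B_j|>0$ in place of (E32)–(E33). When the cutoffs come from a fixed finite set, for example one for each group size, this says only that no $\mathcal B_j$ is zero. Their formulae are otherwise undefined. For infinitely many cutoffs it is the uniform version of that requirement, and we have not been able to compare it with (E32)–(E33).

(b) We impose (5).

(c) For (7), we require a nondegenerate variance constant.

Sections 4·1 and 4·2 show that the conclusion can fail without (b) or without (c).

## 4. Examples concerning the conditions

These examples are not used in the proofs. Each satisfies (A4) and the conditions in the main text of DH. In all of them $n_\pm=N$, $X$ is normal and $\mathcal K$ is a bounded, symmetric, compactly supported density.

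### 4·1. *A zero cutoff*

Take $\nu_j=2$, $t_0^{(j)}=0$ and $m\equiv1/2$. Let $U$ be standard Laplace, and let $B^-$ and $B^+$ be gamma with unit scale and shapes $3/2$ and $5/2$. Then $\alpha=3/2$ and $\beta=2$, and $h=N^{-1/12}$ satisfies (A3)(i) except for (5).

Here $\psi_{20}(t)\sim-8\mathrm it^{-5}$, while $\psi_{21}(t)$ and $\psi_{22}(t)$ are $O(t^{-6})$. By (10) below, $\bar\theta_{j0}-\theta_{j0}\sim8h^5/(5\pi)$, and the other two biases are $O(h^6)$. The number $\bar q$ constructed in the Appendix solves $\mathcal P_j(\bar q,\bar\theta_j)=\mathcal P_j$, so $|\bar q-q_0|\asymp N^{-5/12}$.

The derivation of (13) needs only $\rho_N\to0$, and here it gives
$$
\widehat m(x)=E(\bar T_j)+O_P(\sigma_N)=1-\bar q+O_P(\sigma_N).
$$
With $p=3$ and $h_0=N^{-1/9}$, the error is therefore of exact order $N^{-5/12}$. The conclusion of Theorem 3 would make it $O_P(N^{-4/9})$.

### 4·2. *A zero variance constant*

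Take $\nu_j=1$ and $t_0^{(j)}=1$. Let $-U$ be exponential, and let $B^-$ and $B^+$ have infinitely differentiable densities supported in $[0,1]$ and $[2,3]$. Suppose that $m(x)=0<m''(x)$. Then $\mathcal A_j$, its estimator and $v_N(x)$ all vanish.

For $p=1$, (7) with zero variance would imply that $\widehat m(x)/h_0^2\to b(x)>0$ in probability. However, if $h_0=N^{-1/2}$, the expected number of positive tests in the kernel window is $O(Nh_0^3)=o(1)$. Hence $\widehat m(x)=0$ with probability tending to one.

### 4·3. *A logarithmic loss in estimating specificity*

In Section 4·1, change the cutoff to 1 and take $\phi_U(t)=(1+\epsilon t^8)e^{-t^2/2}$. This is a characteristic function for small $\epsilon>0$, because the eighth Hermite polynomial is bounded below. Condition (A3)(ii) holds with $1/h=\tau=(1+\ln N)^{1/2}$.

Now $\psi_{20}(t)/t\sim-8\mathrm i\epsilon t^4e^{-t^2/2}$, so (10) gives
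$$
\bar\theta_{j0}-\theta_{j0}=(8\epsilon/\pi)\,\tau^3e^{-\tau^2/2}\{\cos\tau+o(1)\}.
$$
Thus $N^{1/2}\rho_N$ is unbounded, and the parametric rate in Theorem 1(ii) of DH needs a slightly smaller bandwidth here. Theorem 3 above nevertheless applies.

## Appendix

### A·1. *Proof of Theorem 1*

Dvoretzky et al. (1956) showed that the empirical distribution function $F_n$ of $n$ independent observations from $F$ satisfies $\mathrm{pr}(n^{1/2}\|F_n-F\|_\infty>z)\le Ce^{-2z^2}$ for $z>0$. This settles the groups of size one, whose estimators are unbiased. By (A1), it remains to treat one pair $(\nu,k)$ with $\nu\ge2$. We drop these subscripts and write $t_0=t_0^{(j)}$.

*Inversion.* The formula of Gil-Pelaez (1951) states that a continuous distribution with characteristic function $\psi$ gives $(t_0,\infty)$ the probability on the right of the first equation below. The estimator has the same form:
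$$
\theta_{jk}=\frac12+\frac1\pi\int_0^\infty\mathrm{Im}\{e^{-\mathrm itt_0}\psi(t)\}\frac{dt}t,\qquad
\widehat\theta_{jk}=\frac12+\frac1\pi\int_0^{1/h}\mathrm{Im}\{e^{-\mathrm itt_0}\widehat\psi(t)\}\frac{dt}t. \tag{8}
$$
To check the second equation, restrict $y$ to $[-R,t_0]$ in (3). The term subtracted from 1 becomes
$$
\frac1\pi\int_0^{1/h}\mathrm{Im}\{(e^{\mathrm itR}-e^{-\mathrm itt_0})\widehat\psi(t)\}\frac{dt}t .
$$
The function $\{\widehat\psi(t)-1\}/t$ is bounded on $(0,1/h]$. By the Riemann–Lebesgue lemma and $\int_0^\infty t^{-1}\sin t\,dt=\pi/2$, the part involving $R$ tends to $1/2$ as $R\to\infty$.

*Random error.* Take $k$ disjoint blocks from the positive training sample and $\nu-k$ from the negative one, each of size $n=\lfloor\min(n_-,n_+)/\nu\rfloor\asymp N$. Multiply their $\nu$ empirical characteristic functions at $z$. The factors are independent, and their means $\phi_1,\ldots,\phi_\nu$ each equal $\phi_{W^+}(z)$ or $\phi_{W^-}(z)$.

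The average of this product over all permutations of the two samples is $\widehat\phi(z)$. Hence $E\widehat\psi=\psi$ and, by Jensen's inequality, the variance of $\widehat\phi(z)$ is at most that of the product:
$$
\begin{aligned}
E|\widehat\phi(z)-E\widehat\phi(z)|^2
&\le\prod_{\ell=1}^\nu\Big(|\phi_\ell|^2+\frac{1-|\phi_\ell|^2}n\Big)-\prod_{\ell=1}^\nu|\phi_\ell|^2\\
&\le\frac{C\min(1,z^2)}n\Big(\max_\ell|\phi_\ell|^2+\frac1n\Big)^{\nu-1}.
\end{aligned}
$$
The second step uses telescoping and the inequality $1-|\phi_W(z)|^2\le z^2\,\mathrm{var}(W)$. Put $z=t/\nu$. Since $\phi_{W^\pm}=\phi_{B^\pm}\phi_U$, (A2) gives
$$
\{E|\widehat\psi(t)-\psi(t)|^2\}^{1/2}\le CN^{-1/2}\min(1,t)\Lambda(t), \tag{9}
$$
where
$$
\Lambda(t)=\frac{|\phi_U(t)|}{|\phi_U(t/\nu)|}\Big\{(1+t)^{-\alpha}+\frac{N^{-1/2}}{|\phi_U(t/\nu)|}\Big\}^{\nu-1}.
$$

In particular, we may take expectations under the integral in (8). If $\tau$ is the largest value of $1/h$, then for every cutoff
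$$
|\widehat\theta_{jk}-\bar\theta_{jk}|\le\int_0^\tau|\widehat\psi(t)-\psi(t)|\,\frac{dt}t .
$$
By (9) and Minkowski's inequality, the first assertion of the theorem follows once $\int_0^\tau\Lambda(t)(1+t)^{-1}dt=O(1)$.

In case (i), $\tau\le CN^{1/(2\beta)}$, so both the leading ratio in $\Lambda$ and the expression in braces are bounded on $[0,\tau]$. Since $\nu\ge2$,
$$
\Lambda(t)\le C\{(1+t)^{-\alpha}+N^{-1/2}(1+t)^\beta\},
$$
and the integral is $O(1+N^{-1/2}\tau^\beta)=O(1)$. In case (ii),
$$
\Lambda(t)\le C\frac{|\phi_U(t)|}{|\phi_U(t/\nu)|^\nu}\le C(1+t)^{\beta_1-\nu\beta_0}\exp\{-(1-\nu^{1-\beta})t^\beta/\gamma\},
$$
which is integrable on $(0,\infty)$ because $\beta>1$.

*Bias.* By (8),
$$
\theta_{jk}-\bar\theta_{jk}=\frac1\pi\,\mathrm{Im}\int_{1/h}^\infty e^{-\mathrm itt_0}\,\frac{\psi(t)}t\,dt. \tag{10}
$$

In case (i), put $a=\beta+\alpha\nu$. The function $\psi(t)/t$ is $O(t^{-a-1})$ and its derivative is $O(t^{-a-2})$. Thus (10) is $O(h^a)$, and one integration by parts shows that it is also $O(h^{a+1}/|t_0|)$. Either alternative in (5) gives $O(N^{-1/2})$.

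In case (ii), $\exp(-t^\beta/\gamma)\le n_-^{-1/2}$ for $t\ge1/h$. On that range, for $0<\epsilon<1/2$,
$$
|\psi(t)|\le Cn_-^{\epsilon-1/2}(1+t)^{\beta_1}\exp(-2\epsilon t^\beta/\gamma),
$$
so (10) is $O(N^{\epsilon-1/2})$. $\square$

### A·2. *Proof of Theorem 2*

Both $\mathcal A_j$ and $\mathcal A_j+\mathcal B_j$ lie in $[0,1]$, so (1) implies
$$
\min(\mathcal P_j,1-\mathcal P_j)\ge\min(q_0,1-q_0)\,|\mathcal B_j|\ge c .
$$
Only finitely many polynomials were defined in Section 2·1. Therefore $|\mathcal B_j(q,\vartheta)|$, $\mathcal P_j(q,\vartheta)$ and $1-\mathcal P_j(q,\vartheta)$ remain bounded below on a neighbourhood of $(q_0,\theta_j)$, with radius and lower bound independent of $j$.

By (2), the score of group $j$ is
$$
g_j(q,\vartheta)=-\nu_j\mathcal B_j(q,\vartheta)\,\frac{Y_j^*-\mathcal P_j(q,\vartheta)}{\mathcal P_j(q,\vartheta)\{1-\mathcal P_j(q,\vartheta)\}} .
$$
On these neighbourhoods, $g_j$ and its derivatives of orders one and two are uniformly bounded. At $(q_0,\theta_j)$,
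$$
E(g_j)=0,\qquad E(\partial g_j/\partial q)=-\frac{\nu_j^2\mathcal B_j^2}{\mathcal P_j(1-\mathcal P_j)}\le-4\mathcal B_j^2 .
$$

Put $\Psi(q)=J^{-1}\sum_jg_j(q,\bar\theta_j)$ and $\bar\Psi=E(\Psi)$. It follows that $\bar\Psi(q_0)=O(\rho_N)$, and that $\bar\Psi'\le-c$ on $I$ when $\delta$ is small and $N$ is large. Hence $\bar\Psi$ has a zero $\bar q=q_0+O(\rho_N)$, and $|\bar\Psi(q)|\ge c|q-\bar q|$ on $I$.

Let $\widehat\Psi(q)=J^{-1}\sum_jg_j(q,\widehat\theta_j)$. By Theorem 1, with probability tending to one, $\widehat\Psi=\widehat L'/(J\widehat L)$ on $I$ and
$$
\sup_I|\widehat\Psi-\bar\Psi|\le C\max_{j,k}|\widehat\theta_{jk}-\bar\theta_{jk}|+|\Psi(q_0)-\bar\Psi(q_0)|+\int_I|\Psi'-\bar\Psi'| .
$$
The first term is $O_P(N^{-1/2})$ by Theorem 1. The other two have expectation $O(N^{-1/2})$, since they involve centred averages of $J\asymp N$ independent bounded variables.

Thus, with probability tending to one, $\widehat\Psi$ has opposite signs at the ends of $I$, and so has a zero in $I$. Any such zero satisfies
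$$
c|\widehat q-\bar q|\le|\bar\Psi(\widehat q)|\le\sup_I|\widehat\Psi-\bar\Psi|=O_P(N^{-1/2}).\qquad\square
$$

### A·3. *Proof of Theorem 3*

Write $f=f_X$ and $H(u)=|\mathcal K(u)|(1+|u|)^{2p}$. By (B1), $H$ and $H^2$ are integrable, so $E\{H(u_{ij})\}$ and $E\{H^2(u_{ij})\}$ are $O(h_0)$. The entries of $\mathrm S_N$ therefore have variance $O(\sigma_N^2)$, and
$$
\Sigma=E(\mathrm S_N)=\int\mathcal K(u)w(u)w(u)^{\mathrm T}f(x+h_0u)\,du\to f(x)\mathrm S .
$$
Consequently $\mathrm S_N^{-1}\to\{f(x)\mathrm S\}^{-1}$ in probability, and the absolute values of the weights applied to the responses in (4) have sum $O_P(1)$.

*Centring.* Let $\bar T_j$ be $T_j$ computed from $\bar q,\bar\theta_1,\ldots,\bar\theta_J$. On the neighbourhoods in Section A·2, the responses are uniformly bounded, and uniformly Lipschitz in these arguments for the maximum norm. Theorems 1 and 2 give
$$
\max_j|\widehat T_j-\bar T_j|=O_P(N^{-1/2}),\qquad \max_j|\bar T_j-T_j|\le C\rho_N. \tag{11}
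$$
Each $\bar T_j$ is a nonrandom affine function of $Y_j^*$. By (1),
$$
\frac1N\sum_{j,i}E(\bar T_j\mid X_{ij}=y)=a_N+c_Nm(y),\qquad a_N=O(\rho_N),\quad c_N=1+O(\rho_N). \tag{12}
$$
The population fits to $m$ and to $a_N+c_Nm$ are, respectively,
$$
\lambda=\Sigma^{-1}\int\mathcal K(u)w(u)\,m(x+h_0u)f(x+h_0u)\,du,\qquad \bar\lambda=a_Ne_1+c_N\lambda .
$$
Both converge to $m(x)e_1$. Put
$$
G_N=\frac1N\sum_{j,i}\xi_{ij},\qquad \xi_{ij}=h_0^{-1}\mathcal K(u_{ij})w(u_{ij})\{\bar T_j-w(u_{ij})^{\mathrm T}\bar\lambda\}.
$$
Then $E(G_N)=0$ exactly, by (12). Moreover, (4) and (11) yield
$$
\widehat m(x)=e_1^{\mathrm T}\bar\lambda+e_1^{\mathrm T}\mathrm S_N^{-1}G_N+O_P(N^{-1/2}). \tag{13}
$$

*The nonrandom term.* Let $\mathcal K^*=e_1^{\mathrm T}\mathrm S^{-1}w\,\mathcal K$ be the equivalent kernel, so that $\int\mathcal K^*w^{\mathrm T}=e_1^{\mathrm T}$. It is even, because $\mathrm S$ commutes with $\mathrm{diag}(1,-1,1,\ldots)$. Its moments of orders $1,\ldots,s-1$ therefore vanish. Those of orders $p+1$ and $p+2$ are $e_1^{\mathrm T}\mathrm S^{-1}\mu$ and $e_1^{\mathrm T}\mathrm S^{-1}\widetilde\mu$. Taylor expansion of $f$, with remainder of order $s-p\le2$, now gives
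$$
e_1^{\mathrm T}\mathrm S^{-1}\Sigma=\int\mathcal K^*(u)w(u)^{\mathrm T}f(x+h_0u)\,du=f(x)e_1^{\mathrm T}+O(h_0^{s-p}). \tag{14}
$$

Let $r(y)=m(x+y)-\sum_{k=0}^pm^{(k)}(x)y^k/k!$, and let $d$ be $\lambda$ minus the vector with entries $h_0^km^{(k)}(x)/k!$ for $k=0,\ldots,p$. By the definition of $\lambda$,
$$
\Sigma d=\int\mathcal K(u)w(u)\,r(h_0u)f(x+h_0u)\,du,
$$
so $d=O(h_0^{p+1})$. Multiply this equation by $e_1^{\mathrm T}\mathrm S^{-1}$ and use (14), to obtain
$$
f(x)\{e_1^{\mathrm T}\lambda-m(x)\}=\int\mathcal K^*(u)\,r(h_0u)f(x+h_0u)\,du+O(h_0^{s+1}).
$$
By (B3) and (B4), uniformly in real $y$,
$$
r(y)f(x+y)=\frac{m^{(p+1)}(x)f(x)}{(p+1)!}\,y^{p+1}+\Big\{\frac{m^{(p+2)}(x)f(x)}{(p+2)!}+\frac{m^{(p+1)}(x)f'(x)}{(p+1)!}\Big\}y^{p+2}+O(|y|^{p+3}).
$$
Also $\int|u|^{p+3}|\mathcal K^*(u)|\,du<\infty$ by (B1). Substituting the moments of $\mathcal K^*$, we find for either parity of $p$ that
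$$
e_1^{\mathrm T}\bar\lambda-m(x)=b(x)h_0^s+O(h_0^{s+1}+\rho_N). \tag{15}
$$

*The random term.* We have $\|\xi_{ij}\|\le Ch_0^{-1}H(u_{ij})$. These upper bounds are independent, even within a group, and have bounded means. Products of means and cross-products within groups thus contribute only $O(N^{-1})$ to $\mathrm{var}(G_N)$. Hence
$$
Nh_0\,\mathrm{var}(G_N)=\int\mathcal K^2(u)w(u)w(u)^{\mathrm T}V_N(u)f(x+h_0u)\,du+O(h_0),
$$
where
$$
V_N(u)=\frac1N\sum_{j,i}E\big[\{\bar T_j-w(u)^{\mathrm T}\bar\lambda\}^2\mid X_{ij}=x+h_0u\big]\le C(1+|u|)^{2p}.
$$
For each $u$, (6), (11) and $\bar\lambda\to m(x)e_1$ show that $V_N(u)-v_N(x)\to0$. The sequence $v_N(x)$ is bounded, so dominated convergence, with dominating function $CH^2$, gives
$$
Nh_0\,\mathrm{var}(G_N)=f(x)v_N(x)\mathrm S^*+o(1). \tag{16}
$$
In particular $G_N=O_P(\sigma_N)$. Replacing $\mathrm S_N^{-1}$ by its limit in (13) therefore causes an error of $o_P(\sigma_N)$.

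*Conclusion.* For every $h_0$ we have $h_0^s+\sigma_N\ge N^{-s/(2s+1)}$. By Theorem 1, the remainder in (15) can thus be written as $\epsilon_N(h_0^s+\sigma_N)$, where $\epsilon_N\to0$ is nonrandom. Define
$$
Z_N(x)=\{b(x)+\epsilon_N\}h_0^s+e_1^{\mathrm T}\mathrm S^{-1}G_N/f(x).
$$
Since $N^{-1/2}=o(\sigma_N)$, equations (13), (15) and (16) prove the additive expansion and both moment formulae.

Suppose now that $\liminf v_N(x)>0$. As $e_1^{\mathrm T}\mathrm S^{-1}\mathrm S^*\mathrm S^{-1}e_1=\int(\mathcal K^*)^2>0$, the standard deviation $\omega_N$ of $Z_N(x)$ satisfies $\omega_N\asymp\sigma_N$. The variables
$$
\zeta_j=\{N\omega_Nf(x)\}^{-1}\sum_ie_1^{\mathrm T}\mathrm S^{-1}\xi_{ij}
$$
are independent, and their sum is the standardised $Z_N(x)$. They satisfy $|\zeta_j|\le C\sigma_N\max_iH(u_{ij})$. For each $\epsilon>0$, it follows that
$$
\sum_jE\{\zeta_j^2\,1(|\zeta_j|>\epsilon)\}\le C\int H^2(u)\,1\{H(u)>c\epsilon/\sigma_N\}\,du\to0 .
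$$
The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) states that, under this condition, a sum of independent variables with total mean zero and total variance one converges in distribution to $N(0,1)$.

The limit is continuous, so the distribution functions converge uniformly. Whatever the mean of $Z_N(x)$, we deduce that
$$
\limsup_{N\to\infty}\mathrm{pr}\{|Z_N(x)|\le\epsilon\,\omega_N\}\le\epsilon .
$$
A remainder of order $o_P(\sigma_N)$, divided by $Z_N(x)$, is therefore $o_P(1)$. This proves (7).

For $\widetilde m(x)$, use the same argument with $\widehat T_j=\bar T_j=T_j$ and $\rho_N=0$. $\square$
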